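\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\dimFS}{\dim_{\mathrm{FS}}}
\newcommand{\DimFS}{\operatorname{Dim}_{\mathrm{FS}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\pre}{{\upharpoonright}}
\newcommand{\ur}{\overline{r}}
\newcommand{\lr}{\underline{r}}

\title{A Short Proof of the Markov-Chain Characterization\\
of Finite-State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-state dimension measures how much of an infinite binary sequence a
gambler with finite memory is unable to predict. Bienvenu, Gimbert and Pulari
showed that it equals one minus the supremum of the conditional
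Kullback--Leibler divergences seen in the limit when the sequence drives fair
irreducible Markov chains. We show that this theorem is an exchange of two
suprema, one over bets and one over limiting distributions. The proof takes a
few lines, and Gibbs' inequality is its only information-theoretic input. The
formula for strong dimension follows from one further inequality on finite
words, which we prove directly.

We also shorten the proof of their generalization of Agafonov's theorem, which
concerns sequences of dimension close to one and irreducible selectors whose
ergodic set contains both selecting and non-selecting states.
\end{abstract}

\section{Introduction}

Finite-state dimension, due to Dai, Lathrop, Lutz and Mayordomo~\cite{DLLM},
grades infinite sequences by the exponential rate at which a finite automaton
can make money by betting on their symbols. It is defined through the upper
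limit of this rate, and the lower limit gives finite-state strong
dimension~\cite{AHLM}. The sequences of dimension one are the Borel normal
ones~\cite{SS,BHV}. Schnorr and Stimm~\cite{SS} observed that normality can
also be tested with Markov chains: used in place of coin tosses in a fair
irreducible chain, a normal sequence always produces the stationary state
frequencies, and no other sequence does so for all chains.

Bienvenu, Gimbert and Pulari~\cite{BGP} turned this test into a formula. Their
main theorem states that every binary sequence $X$ satisfies
\[
\dimFS(X)=1-\sup_{M\in\mathcal M}\ \sup_{\mu\in\W_M(X)}
\KL\big(\mu(E\mid Q)\,\|\,\pi_M(E\mid Q)\big).
\]
Here $\mathcal M$ is the class of fair irreducible chains, $\pi_M$ is the
stationary distribution, and $\W_M(X)$ consists of the limit points of the
state--transition frequencies along the run of $M$ on $X$. Their proof first
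rebuilds a martingale around an ergodic set to make it irreducible. It then
establishes two inequalities, passing from a limiting distribution to a
martingale and back by means of the continuity of conditional entropy.

Our first contribution is a proof by a single chain of equalities
(Theorem~\ref{thm:main}). Fix an automaton and positive bets $\beta$. The
logarithm of the capital per symbol is a \emph{linear} function
$\langle\mu,\beta\rangle$ of the empirical distribution $\mu$. Maximizing it
over $\mu\in\W_M(X)$ gives the growth rate of the martingale. Maximizing it
over $\beta$ gives the divergence of $\mu$. The two sides of the theorem are
thus the same double supremum, taken in the two possible orders.
Irreducibility is obtained by redirecting transitions that the run never uses.
This also avoids two steps of~\cite{BGP} that need repair as written: a run
need not enter an ergodic set, and a martingale that bets exactly according to
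a limiting distribution may go bankrupt.

Our second contribution is a simplification of the two companion results. For
strong dimension, the proof in~\cite{BGP} covers $\W_M(X)$ by small balls,
attaches a martingale to each, and invokes the simulation of multi-account
gamblers~\cite[Theorem~4.5]{DLLM}. We use one explicit martingale instead
(Theorem~\ref{thm:strong}). For the generalization of Agafonov's theorem, the
proof in~\cite{BGP} controls state frequencies through Pinsker's inequality,
a perturbation lemma for stationary distributions, and a lower bound on
frequencies that rests on the ergodic theorem and on~\cite{BHV}. One
compactness argument replaces all of these (Theorem~\ref{thm:agafonov}).

The three theorems are those of~\cite{BGP}, and the tools are classical. The
optimality of proportional betting, which also underlies~\cite{BGP}, is
Kelly's~\cite{Kelly}. Feder~\cite{Feder} applied it to finite-state gambling on
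individual sequences, and Huang, Lutz, Mayordomo and Stull~\cite{HLMS} bounded
the gains and losses of finite-state gamblers by divergences. Smoothing of bets
and periodic pooling of several accounts come from~\cite{DLLM}. In
Lemma~\ref{lem:restart} we combine pooling with the counting of types familiar
from universal coding~\cite{Shtarkov,CT}, and we allow all starting states, as
Kozachinskiy and Shen~\cite{KS} do for finite-state a priori complexity. One
can also approach such formulas through block entropies~\cite{BHV,KS} or local
automata~\cite{BCF}, but one must then first prove that these capture the
gambling definition. We work from that definition directly. Apart from
compactness of the simplex, we use only Gibbs' inequality and, in
Section~\ref{sec:agafonov}, the uniqueness of the stationary distribution.

\section{Preliminaries}

Logarithms are in base $2$, with $\log 0=-\infty$ and $0\log 0=0$. The first
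$n$ bits of $X=x_0x_1\cdots\in\{0,1\}^\infty$ form the word $X\pre n$. Gibbs'
inequality~\cite{CT} says that, for distributions $p,p'$ on a finite set,
$\KL(p\|p')=\sum_x p(x)\log\frac{p(x)}{p'(x)}$ is nonnegative and vanishes
exactly when $p=p'$. The definitions below are those of~\cite{BGP}, in slightly
different notation.

\subsection{Finite-State Dimension}

An \emph{automaton} $A=(Q,q_0,\tau)$ has a finite state set $Q$, an initial
state $q_0$ and a transition function $\tau:Q\times\{0,1\}\to Q$. Its
\emph{run} on $X$ is given by $q_{i+1}=\tau(q_i,x_i)$. A \emph{betting
function} is a map $\beta:Q\times\{0,1\}\to[0,1]$ with
$\beta(q,0)+\beta(q,1)=1$. We write $\beta>0$ if all its values are positive.
The pair $D=(A,\beta)$ is a \emph{finite-state martingale on $A$}, and its
capital is
\[
D(x_0\cdots x_{n-1})=\prod_{i<n}2\beta(q_i,x_i).
\]

\begin{definition}[\cite{DLLM,AHLM}]
The \emph{finite-state dimension} $\dimFS(X)$ is the infimum of the $s\ge0$
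such that $\limsup_n 2^{(s-1)n}D(X\pre n)=\infty$ for some finite-state
martingale $D$. Replacing $\limsup$ by $\liminf$ defines the \emph{finite-state
strong dimension} $\DimFS(X)$.
\end{definition}

Let $\ur(D,X)$ and $\lr(D,X)$ be the upper and lower limits of
$\frac1n\log D(X\pre n)$. These rates are at most $1$, and they are $0$ for the
even bets $\beta\equiv\frac12$. The condition in the definition holds when
$1-s$ is below the relevant rate and fails when $1-s$ is above it. So the
definition reads
\begin{equation}\label{eq:rate}
1-\dimFS(X)=\sup_D\ur(D,X),\qquad 1-\DimFS(X)=\sup_D\lr(D,X).
\end{equation}

\subsection{Finite-State Selectors}

A \emph{selector} $\Sel$ is an automaton together with a set $S\subseteq Q$ of
selecting states. It splits $X$ into the subsequence $\Sel(X)$ of the bits
$x_i$ with $q_i\in S$ and the subsequence $\Sel^c(X)$ of the remaining bits.

\subsection{Markov Chains}

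An automaton induces a \emph{fair Markov chain}, in which each of the two
labeled transitions out of a state has probability $\frac12$. We identify the
automaton with its chain, and a transition $(q,b,\tau(q,b))$ with the pair
$(q,b)$. A joint distribution of a state and an outgoing transition is then a
distribution $\mu$ on $Q\times\{0,1\}$. We write $\mu(q)=\mu(q,0)+\mu(q,1)$ and
$\mu(b\mid q)=\mu(q,b)/\mu(q)$, with $\mu(b\mid q)=\frac12$ if $\mu(q)=0$.

\begin{definition}[Limiting distributions]
For the run of $A$ on $X$, let
\[
P_n(q,b)=\tfrac1n\,\big|\{i<n:(q_i,x_i)=(q,b)\}\big|.
\]
The set of subsequential limits of $(P_n)$ is denoted by $\W_A(X)$.
\end{definition}

Since the simplex is compact, every continuous real function $f$ on it
satisfies
\begin{equation}\label{eq:cluster}
\limsup_n f(P_n)=\sup_{\mu\in\W_A(X)}f(\mu),\qquad
\liminf_n f(P_n)=\inf_{\mu\in\W_A(X)}f(\mu).
\end{equation}

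As in~\cite{BGP}, a chain is \emph{irreducible} if it has exactly one ergodic
set (closed communicating class), with transient states allowed. Equivalently,
some state is reachable from every state. Let $\mathcal M$ be the class of
irreducible chains induced by automata. Each $M\in\mathcal M$ has a unique
stationary distribution $\pi_M$. By fairness, the reference probability
$\pi_M(e\mid q)$ is $\frac12$ for each transition $e$ out of any state $q$.
Hence the conditional divergence $\KL(\mu(E\mid Q)\,\|\,\pi_M(E\mid Q))$ equals
\[
K(\mu):=\sum_{q,b}\mu(q,b)\log\big(2\mu(b\mid q)\big).
\]
This expression makes sense for every automaton, irreducible or not.

\subsection{Reduction to Irreducible Chains}

\begin{lemma}\label{lem:irr}
For every automaton $A$ and every sequence $X$, some $M\in\mathcal M$ has the
same states and the same run on $X$ as $A$. In particular, $\W_M(X)=\W_A(X)$.
\end{lemma}

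\begin{proof}
Choose a state $p$ that the run visits infinitely often, and redirect to $p$
all transitions out of states that it never visits. The run does not change.
Now $p$ is reachable from a visited state by following the run, and from any
other state in one step.
\end{proof}

\section{The Markov Chain Characterization of Finite-State Dimension}

For a distribution $\mu$ on $Q\times\{0,1\}$ and a betting function $\beta$,
put
\[
\langle\mu,\beta\rangle=\sum_{q,b}\mu(q,b)\log\big(2\beta(q,b)\big).
\]
Grouping equal factors in the capital of $D=(A,\beta)$ gives
\begin{equation}\label{eq:capital}
\tfrac1n\log D(X\pre n)=\langle P_n,\beta\rangle .
\end{equation}
The difference $K(\mu)-\langle\mu,\beta\rangle$ is the $\mu$-average over $q$
of $\KL(\mu(\cdot\mid q)\,\|\,\beta(q,\cdot))$. So Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
K(\mu)=\max_\beta\,\langle\mu,\beta\rangle,
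\qquad\text{attained at }\beta(q,b)=\mu(b\mid q).
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{BGP}}]\label{thm:main}
Every $X\in\{0,1\}^\infty$ satisfies
\[
\dimFS(X)=1-\sup_{M\in\mathcal M}\ \sup_{\mu\in\W_M(X)}
\KL\big(\mu(E\mid Q)\,\|\,\pi_M(E\mid Q)\big).
\]
\end{theorem}

\begin{proof}
For $0<t<1$, replacing $\beta$ by $(1-t)\beta+t/2$ makes all bets positive and
lowers $\langle\mu,\beta\rangle$ by at most $\log\frac1{1-t}$, whatever $\mu$
is. Hence the suprema in \eqref{eq:rate} and \eqref{eq:gibbs} may be taken over
$\beta>0$. For such $\beta$, the map $\mu\mapsto\langle\mu,\beta\rangle$ is
linear with finite coefficients. Therefore, with $A$ ranging over all automata,
\begin{align*}
1-\dimFS(X)
&=\sup_A\ \sup_{\beta>0}\ \limsup_n\,\langle P_n,\beta\rangle
   &&\text{by \eqref{eq:rate} and \eqref{eq:capital}}\\
&=\sup_A\ \sup_{\beta>0}\ \sup_{\mu\in\W_A(X)}\langle\mu,\beta\rangle
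   &&\text{by \eqref{eq:cluster}}\\
&=\sup_A\ \sup_{\mu\in\W_A(X)}K(\mu)
   &&\text{by exchanging suprema and \eqref{eq:gibbs}.}
\end{align*}
By Lemma~\ref{lem:irr}, the outer supremum may be restricted to $\mathcal M$.
\end{proof}

Two examples explain the repairs mentioned in the introduction. An automaton
that stays in its initial state on $0$ and falls into a sink on $1$ never
enters an ergodic set when it reads $0^\infty$. The proof
of~\cite[Lemma~1]{BGP} assumes such an entry, whereas Lemma~\ref{lem:irr} does
not. Next, for the one-state automaton and $X=10^\infty$, betting the limiting
frequencies loses everything on the first bit. This is why we use positive
bets.

For strong dimension, the supremum over $\mu$ becomes an infimum, which need
not commute with the supremum over $\beta$. We therefore construct one
martingale that nearly matches all the bets at once. On each block of $L$ bits
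it divides its capital among the polynomially many strategies that could turn
out to be optimal for that block.

\begin{lemma}\label{lem:restart}
Let $A$ be an automaton with $k$ states, let $L\ge1$, and put
$N=k(L+1)^{2k}$. There is a finite-state martingale $G$ such that
\[
D(w)\le N^{\lceil |w|/L\rceil}\,G(w)
\]
for every finite-state martingale $D$ on $A$ and every word $w$.
\end{lemma}

\begin{proof}
There are $N$ pairs $(p,c)$ made of a state $p$ and a table
$c:Q\times\{0,1\}\to\{0,\dots,L\}$. Let $D_{p,c}$ start at $p$, follow the
transitions of $A$, and bet in state $q$ in the ratio $c(q,0):c(q,1)$ (evenly
if both entries are $0$). Let $g$ be the average of these $N$ capital
functions. Then $g$ equals $1$ on the empty word and $g(u0)+g(u1)=2g(u)$. The
zero table ensures that $g>0$.

The states of $G$ are the words of length less than $L$, and it starts at the
empty word. In state $u$ it bets $g(ub)/(2g(u))$ on $b$. After reading $b$ it
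moves to $ub$, or back to the empty word if $|ub|=L$. Cut $w$ into
$m=\lceil |w|/L\rceil$ blocks $u_1,\dots,u_m$ of length $L$, the last possibly
shorter. The bets telescope within each block, so $G(w)=g(u_1)\cdots g(u_m)$.

Suppose that $D$ begins the block $u_j$ in state $p$, and let $c$ count the
transitions it takes during that block. By \eqref{eq:capital} and
\eqref{eq:gibbs} applied to the block, $D$ multiplies its capital there by at
most $D_{p,c}(u_j)\le Ng(u_j)$. Multiply over $j$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3]{BGP}}]\label{thm:strong}
Every $X\in\{0,1\}^\infty$ satisfies
\[
\DimFS(X)=1-\sup_{M\in\mathcal M}\ \inf_{\mu\in\W_M(X)}
\KL\big(\mu(E\mid Q)\,\|\,\pi_M(E\mid Q)\big).
\]
\end{theorem}

\begin{proof}
The function $K(\mu)=1+\sum_{q,b}\mu(q,b)\log\mu(q,b)-\sum_q\mu(q)\log\mu(q)$
is continuous. By \eqref{eq:cluster}, the number
$\kappa(A)=\inf_{\mu\in\W_A(X)}K(\mu)$ therefore equals $\liminf_nK(P_n)$.
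By \eqref{eq:capital} and \eqref{eq:gibbs}, $K(P_n)$ is the maximum of
$\frac1n\log D(X\pre n)$ over the martingales $D$ on $A$. Hence, for each such
$D$ and for the martingale $G$ of Lemma~\ref{lem:restart},
\[
\lr(D,X)\ \le\ \kappa(A)\ \le\ \lr(G,X)+\frac{\log N}{L}.
\]
The last term tends to $0$ as $L\to\infty$, so \eqref{eq:rate} gives
$1-\DimFS(X)=\sup_A\kappa(A)$. Now apply Lemma~\ref{lem:irr}.
\end{proof}

\section{The Generalization of Agafonov's Theorem}\label{sec:agafonov}

Agafonov~\cite{Agafonov} proved that an infinite subsequence selected from a
normal sequence by a finite automaton is again normal. To extend this to
sequences of dimension near one, we need to know how often the selector
selects. The next lemma, a stable form of the Schnorr--Stimm test, supplies
this information.

\begin{lemma}\label{lem:freq}
For every $M\in\mathcal M$ and $\eta>0$ there is $\delta>0$ with the following
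property. If $\dimFS(X)\ge1-\delta$, then the run of $M$ on $X$ satisfies
$\sum_q|P_n(q)-\pi_M(q)|<\eta$ for all large $n$.
\end{lemma}

\begin{proof}
Call $\mu$ \emph{balanced} if $\mu(p)=\sum_{(q,b):\,\tau(q,b)=p}\mu(q,b)$ for
every state $p$. Limiting distributions are balanced, because a finite run
enters and leaves each state equally often, up to one. If $\mu$ is balanced and
$K(\mu)=0$, then $\mu(q,b)=\mu(q)/2$ by Gibbs' inequality. The state marginal
of $\mu$ is then stationary, so it is $\pi_M$.

Thus the continuous function $K$ is positive on the compact set $C$ of balanced
$\mu$ with $\sum_q|\mu(q)-\pi_M(q)|\ge\eta$. Choose $\delta>0$ such that
$K>\delta$ on $C$. If the conclusion failed for infinitely many $n$, then
$\W_M(X)$ would meet $C$, and Theorem~\ref{thm:main} would give
$\dimFS(X)<1-\delta$.
\end{proof}

We finish with the product martingale used in~\cite{BGP}.

\begin{theorem}[{\cite[Theorem~5]{BGP}}]\label{thm:agafonov}
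Let $\Sel$ be a selector with irreducible chain $M$ whose ergodic set contains
both selecting and non-selecting states, so that
$\lambda=\sum_{q\in S}\pi_M(q)$ lies in $(0,1)$. For every $\varepsilon>0$
there is $\delta>0$ such that, whenever $\dimFS(X)\ge1-\delta$, both $\Sel(X)$
and $\Sel^c(X)$ are infinite and
\[
\lambda\dimFS(\Sel(X))+(1-\lambda)\DimFS(\Sel^c(X))\ \ge\ \dimFS(X)-\varepsilon .
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. Take $\delta$ from Lemma~\ref{lem:freq} with
$\eta=\varepsilon\min(\lambda,1-\lambda)$, and let $\dimFS(X)\ge1-\delta$. For
large $n$, the number $m_n$ of selected bits in $X\pre n$ satisfies
\begin{equation}\label{eq:density}
m_n\ge(1-\varepsilon)\lambda n,\qquad n-m_n\ge(1-\varepsilon)(1-\lambda)n .
\end{equation}
In particular, $Y=\Sel(X)$ and $Z=\Sel^c(X)$ are infinite.

Take finite-state martingales $D_1,D_2$ with $r_1=\ur(D_1,Y)\ge0$ and
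$r_2=\lr(D_2,Z)\ge0$. Let $D$ run the selector, and let it hand each selected
bit to $D_1$ and each other bit to $D_2$, copying the bet of the recipient.
Then $D$ is finite-state and
\[
D(X\pre n)=D_1(Y\pre m_n)\,D_2\big(Z\pre(n-m_n)\big).
\]
Since $m_n$ takes every nonnegative integer value, there is a subsequence of
times $n$ along which $\log D_1(Y\pre m_n)=(r_1+o(1))m_n$. Along it we also
have $\log D_2(Z\pre(n-m_n))\ge(r_2-o(1))(n-m_n)$. So \eqref{eq:density} gives
\[
\ur(D,X)\ge(1-\varepsilon)\big(\lambda r_1+(1-\lambda)r_2\big).
\]
Take the supremum over $D_1$ and $D_2$. The restriction $r_1,r_2\ge0$ loses
nothing, as even bets have rate $0$. Writing
$\Delta=\lambda\dimFS(Y)+(1-\lambda)\DimFS(Z)\in[0,1]$, we obtain from
\eqref{eq:rate}
\[
1-\dimFS(X)\ \ge\ (1-\varepsilon)(1-\Delta)\ \ge\ 1-\Delta-\varepsilon .
\qedhere
\]
\end{proof}

For a selector as in Theorem~\ref{thm:agafonov}, suppose that the state
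frequencies on $X$ converge to $\pi_M$. Then \eqref{eq:density} holds for every
$\varepsilon>0$ and all large $n$, whatever the dimension of $X$. The same
proof then gives the inequality with no error term, which
is~\cite[Theorem~6]{BGP}.

\begin{thebibliography}{99}

\bibitem{Agafonov}
V.~N. Agafonov.
Normal sequences and finite automata.
\emph{Soviet Mathematics Doklady}, 9:324--325, 1968.

\bibitem{AHLM}
K.~B. Athreya, J.~M. Hitchcock, J.~H. Lutz, and E.~Mayordomo.
Effective strong dimension in algorithmic information and computational
complexity.
\emph{SIAM Journal on Computing}, 37(3):671--705, 2007.

\bibitem{BCF}
V.~Becher, O.~Carton, and S.~Figueira.
Rauzy dimension and finite-state dimension.
arXiv:2406.18383, 2024.

\bibitem{BGP}
L.~Bienvenu, H.~Gimbert, and S.~Pulari.
A Markov-chain characterization of finite-state dimension and a generalization
of Agafonov's theorem.
arXiv:2510.18736, version of October 2025.

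\bibitem{BHV}
C.~Bourke, J.~M. Hitchcock, and N.~V. Vinodchandran.
Entropy rates and finite-state dimension.
\emph{Theoretical Computer Science}, 349(3):392--406, 2005.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{DLLM}
J.~J. Dai, J.~I. Lathrop, J.~H. Lutz, and E.~Mayordomo.
Finite-state dimension.
\emph{Theoretical Computer Science}, 310:1--33, 2004.

\bibitem{Feder}
M.~Feder.
Gambling using a finite state machine.
\emph{IEEE Transactions on Information Theory}, 37(5):1459--1465, 1991.

\bibitem{HLMS}
X.~Huang, J.~H. Lutz, E.~Mayordomo, and D.~M. Stull.
Asymptotic divergences and strong dichotomy.
\emph{IEEE Transactions on Information Theory}, 67, 2021. arXiv:1910.13615.

\bibitem{Kelly}
J.~L. Kelly.
A new interpretation of information rate.
\emph{Bell System Technical Journal}, 35(4):917--926, 1956.

\bibitem{KS}
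A.~Kozachinskiy and A.~Shen.
Automatic Kolmogorov complexity, normality, and finite-state dimension
revisited.
\emph{Journal of Computer and System Sciences}, 118:75--107, 2021.

\bibitem{SS}
C.-P. Schnorr and H.~Stimm.
Endliche Automaten und Zufallsfolgen.
\emph{Acta Informatica}, 1:345--359, 1972.

\bibitem{Shtarkov}
Yu.~M. Shtarkov.
Universal sequential coding of single messages.
\emph{Problems of Information Transmission}, 23(3), 1987.

\end{thebibliography}

\end{document}
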